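# The Rate Region for Distributed Quantum Compression with Four Senders Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider separated senders who must deliver their shares of many copies of a quantum state to one receiver. We prove that, for four senders, the region of achievable rates cannot be computed from the state. Given a finite-dimensional source with rational amplitudes and a price in $[0,1]$ for each sender's communication, no algorithm approximates the least total price per copy to within a fixed additive constant. The dimensions and the prices are part of the input. It follows that no computable sequence of outer bounds converges to the region for all such sources. The proof shows that the saving over the multiparty fully quantum Slepian-Wolf protocol encodes a packing problem for noncommuting projections, which is uncomputable by $\mathsf{MIP}^*=\mathsf{RE}$. The cases of two and three senders remain open.

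## I. Introduction

A coding theorem replaces an optimization over arbitrarily long codes by a formula that can be evaluated. For the separate compression of correlated classical sources, Slepian and Wolf found such a formula [1]. The quantum problem was posed in [2], and it has an equally simple answer when classical communication is free [3].

Much less is known when every transmission is paid for in qubits. The fully quantum Slepian-Wolf (FQSW) protocol gives achievable rates for two senders [4]. Avis, Hayden and Savov [5] extended it to any number of senders and gave an outer bound that differs from their inner bound by a squashed entanglement term. They asked whether the gap can be closed, and whether an entanglement measure supplies the right correction. They also observed that linear functions are easy to optimize over the inner bound. Later work gave a multi-letter expression for the entanglement-assisted sum rate [6] and solved an ensemble version of the problem for generic classical-quantum sources [7].

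In this paper we show that, from four senders on, the gap cannot be closed by any computable description. Approximately optimizing a linear function over the true rate region is at least as hard as the halting problem. The model is that of [5]: a finite-dimensional memoryless source, no assistance, and block fidelity tending to one. The result also excludes every correction term that can be approximated from above, as the squashed entanglement can.

Undecidability is known for network coding [8] and for certain entanglement-assisted capacities [9, 10]. The closest results are the recent proofs that the quantum capacity [11] and the capacity of Gaussian networks [12] are uncomputable. These concern channels, and we do not use them. Our starting point is $\mathsf{MIP}^*=\mathsf{RE}$ [13, 14], together with the known translation of nonlocal games into packings of projections [15, 16].

The difficulty is that a winning strategy may need an uncomputably large dimension, while each copy of the source has a fixed size. We let the block length serve as that dimension. Senders save communication by keeping correlated information that is independent of the reference. For our sources, it is nearly optimal to keep a linear projection of the block, and the saving is a trace polynomial in the projections. The main step extracts such a projection from an arbitrary quantum code, with errors independent of the block length.

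Section II states the results. Section III reduces compression to an entropic optimization, and Section IV treats the packing problem. Section V defines the source and develops the tools for analyzing it. Achievability is proved in Section VI and the converse in Section VII.

**Notation.** Logarithms are natural, and rates are measured in the corresponding units. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the Hilbert-Schmidt norm and inner product. Projections are orthogonal, and $P^\perp=1-P$. A $d\times d$ matrix acts on $\mathbb R^d\otimes\mathbb R^n$ through the first factor. From Section IV on, constants in $O(\cdot)$ depend only on $d$ and can be computed from it.

## II. Multiparty Distributed Compression

A source is a pure state $|\varphi\rangle^{A_1\cdots A_mR}$ on finite-dimensional systems. Sender $i$ applies a channel to her part $A_i^n$ of $\varphi^{\otimes n}$ and transmits its output $C_i$, where $\log\dim C_i\le nQ_i$. The receiver applies a channel to $C_1\cdots C_m$.

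**Definition (Rate region and cost).** The tuple $Q$ is achievable if there are such codes for which the state of the receiver's output and $R^n$ has fidelity tending to one with $\varphi^{\otimes n}$. The rate region $\mathcal R(\varphi)$ is the closure of the set of achievable tuples. For nonnegative prices $p$, put
$$\operatorname{Cost}(\varphi,p)=\min\{p\cdot Q: Q\in\mathcal R(\varphi)\}.$$

### A. The multiparty FQSW bounds

By [5, Theorem II.1], the region contains every $Q$ such that
$$\sum_{i\in\mathcal K}Q_i\ \ge\ \beta_{\mathcal K}:=\frac12\Big[\sum_{i\in\mathcal K}H(A_i)+H(R)-H(RA_{\mathcal K})\Big]\tag{1}$$
for all sets $\mathcal K$ of senders. This polyhedron has a corner at which (1) is an equality for each of the sets $[r]=\{1,\dots,r\}$ [5, Section III]. When $p_1\ge\dots\ge p_m\ge0$, that corner minimizes $p\cdot Q$ over the polyhedron. We call the minimum $\operatorname{Cost}_{\rm FQSW}(\varphi,p)$.

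The outer bound in [5, Theorem II.2] subtracts the squashed entanglement of $A_{\mathcal K}$ from $\beta_{\mathcal K}$. For proper subsets $\mathcal K$ it needs a qualification, since its proof covers only extensions obtained from $R$. For example, a three-party GHZ state with trivial $R$ requires no communication, although $\beta_{\{1,2\}}>0$ and $A_1A_2$ is separable. We do not use this bound.

### B. Statement of Results

Call a source *rational* if its amplitudes in the standard basis are rational.

**Theorem II.1.** *There is an algorithm that takes a Turing machine and outputs a rational four-sender source $\varphi$, rational prices $p\in[0,1]^4$ and a rational number $\theta$ such that*
$$\operatorname{Cost}(\varphi,p)\le\theta\ \text{ if the machine halts},\qquad \operatorname{Cost}(\varphi,p)\ge\theta+1\ \text{ otherwise}.$$
*Both conclusions remain true if each sender separately shares unlimited entanglement with the receiver.*

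We deduce this from a statement about graphs. For a simple graph $G$ on $\{1,\dots,d\}$, define
$$\alpha(G)=\sup\ \frac1n\Big[\sum_i\operatorname{Tr}P_i-\sum_{i\sim j}\operatorname{Tr}(P_iP_j)\Big].\tag{2}$$
The supremum is over all $n$ and all projections $P_1,\dots,P_d$ on $\mathbb R^n$, and the second sum is over ordered adjacent pairs.

**Theorem II.2.** *Given $G$ and a rational $\xi>0$, one can compute a rational four-sender source $\varphi$, rational prices $p_1>p_2>p_3>p_4=0$ and a rational $\gamma>0$ such that*
$$\left|\frac{\operatorname{Cost}_{\rm FQSW}(\varphi,p)-\operatorname{Cost}(\varphi,p)}{\gamma}-\alpha(G)\right|\le\xi .$$
*This holds with or without the entanglement assistance of Theorem II.1.*

**Corollary II.3.** *Fix $m\ge4$ and consider rational $m$-sender sources of arbitrary finite dimension.*

1. *No algorithm approximates $\operatorname{Cost}(\varphi,p)$ to within a fixed additive constant for all $\varphi$ and rational $p\in[0,1]^m$.*
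2. *No algorithm, given $\varphi$, lists a finite or infinite sequence of rational half-spaces whose intersection is $\mathcal R(\varphi)$.*
3. *Suppose each $E_{\mathcal K}(\varphi)$ is the infimum of a sequence computable from $\varphi$. Then the inequalities $\sum_{i\in\mathcal K}Q_i\ge\beta_{\mathcal K}-E_{\mathcal K}(\varphi)$ fail to describe $\mathcal R(\varphi)$ for some $\varphi$.*

*Proof.* Additional senders can be given trivial systems. Since $\mathcal R(\varphi^{\otimes r})=r\mathcal R(\varphi)$, the gap in Theorem II.1 can be made as large as we wish. This proves the first claim.

A rate above $\log\dim A_i$ can be lowered to that value, so the minimum cost is attained in a known rational box. Given a list as in the second claim, minimize $p\cdot Q$ over this box and the first $t$ half-spaces. By compactness, the minima increase to the cost. They eventually exceed $\theta$ exactly when the machine does not halt. The nonhalting machines would then be recursively enumerable, which they are not. A description as in the third claim would supply such a list. ∎

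## III. Reduction to an Entropic Optimization

Let $X,X',Y,T$ be random variables on finite sets with a rational joint distribution. Assume that $T$ is independent of $(X',Y)$ given $X$. Identify the alphabets of $T$ and $X'$ with cyclic groups, and let $M_1,M_2$ be uniform elements of these groups, independent of each other and of everything else. With $\omega=(x,x',y,t,m_1,m_2)$, define
$$|\varphi\rangle=\sum_\omega\sqrt{\Pr(\omega)}\;|t+m_1\rangle^{A_1}|x,\,x'+m_2\rangle^{A_2}|y\rangle^{A_3}|\omega\rangle^{A_4}|m_1,m_2\rangle^R .\tag{3}$$
Every nonnegative rational is a sum of four rational squares, so an isometry on $A_4$ makes this source rational. The marginal on $A_1A_2A_3R$ is classical.

For positive rationals $\eta,\lambda$, take $p=(2+\eta+\lambda,\ 2+\eta,\ 1+\eta,\ 0)$. Then
$$p\cdot Q=\lambda Q_1+(Q_1+Q_2)+(1+\eta)(Q_1+Q_2+Q_3).\tag{4}$$

An *encoding* of a classical variable is a finite-dimensional quantum system prepared in a state that depends only on that variable. For separately prepared encodings $U$ of $X^n$ and $V$ of $Y^n$, put
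$$F(U,V)=(2+\eta)I(U;V)-I(V;X^nX'^n)-\lambda I(UV;T^n).\tag{5}$$
Let $F_{\rm q}$ be the supremum of $F/n$ over all $n$ and all encodings. Let $F_{\rm c}$ be the supremum when $U$ and $V$ are deterministic functions.

**Proposition III.1.** *With or without sender-receiver entanglement,*
$$F_{\rm c}\ \le\ 2\big[\operatorname{Cost}_{\rm FQSW}(\varphi,p)-\operatorname{Cost}(\varphi,p)\big]\ \le\ F_{\rm q}.$$

*Proof.* **Step 1: Dimension bounds.** Dilate the encoders of a code to isometries $A_i^n\to C_iW_i$, and put $W=W_1W_2W_3$. The decoded state is nearly pure, so $WR^n$ is nearly a product state. The Alicki-Fannes inequality [17] gives $I(W;R^n)=o(n)$.

For $r\le3$, subadditivity and the Araki-Lieb inequality give
$$nQ_i\ge H(A_i^n)-H(W_i),\qquad n\sum_{i\le r}Q_i\ge H(R^nW)-H(R^nWC_1\cdots C_r).$$
Adding these, we get $2n\sum_{i\le r}Q_i\ge b_r-o(n)$, where
$$b_r=\sum_{i\le r}\big[H(A_i^n)-H(W_i)\big]+H(R^n)+H(W)-H(R^nA_1^n\cdots A_r^nW_{r+1}\cdots W_3).$$
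If sender $i$ also holds part of a state shared with the receiver, its entropy is added in the first inequality and subtracted in the second. The resulting bound is the same.

**Step 2: Evaluation.** Write $U=W_2$ and $V=W_3$. The register $X'+M_2$ is independent of $(X,X',Y,T)$. Hence, after averaging over the masks, $U$ and $V$ are separately prepared encodings of $X^n$ and $Y^n$. Also $A_1$ is independent of $A_2A_3$, so $H(W)=H(W_1)+H(UV)$. Substitution gives
$$\begin{aligned}
b_1&\ge2n\beta_{[1]}+I(UV;T^n),\\
b_2&=2n\beta_{[2]}+I(V;X^nX'^n)-I(U;V),\\
b_3&=2n\beta_{[3]}-I(U;V).
\end{aligned}\tag{6}$$
The first line uses $H(R^nA_1^nUV)\le H(R^n)+H(T^nUV)$. The second uses $I(V;R^nA_1^nA_2^n)=I(V;X^nX'^n)$. Combining the three lines with the weights in (4) proves the upper bound.

**Step 3: A protocol.** Let $U=f(X^n)$ and $V=g(Y^n)$. Sender 2 coherently relabels $x^n$ as $(f(x^n),J)$, where $J$ is its rank by decreasing probability within its fiber. Since $J\le1/\Pr(x^n\mid f(x^n))$, comparison with the distribution proportional to $1/J$ gives
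$$H(J)\le H(X^n)-H(U)+O(\log n).$$
Sender 3 does the same with $g$.

Now regard $R^nUV$ as the reference of a new source, in which the senders hold all their other registers. Transfer these registers at the corner point of (1). The state of $R^nUV$ is a product across $R^n:UV$, so by Uhlmann's theorem the receiver can extract the original purification of the reference.

Twice the constant (1) for the set $[r]$ in the new source is at most $b_r+O(\log n)$, with $W_1$ trivial. All three lines of (6) are now equalities. Applying $f$ and $g$ to many consecutive blocks makes the logarithmic term negligible and proves the lower bound. ∎

## IV. Packings of Projections

We use the following form of $\mathsf{MIP}^*=\mathsf{RE}$ [13], stated in [14, Theorem 1.1]. A synchronous strategy for a game assigns to each question $x$ a projective measurement $\{P_{xa}\}_a$ on a common finite-dimensional space. It answers $(x,y)$ by $(a,b)$ with probability $\tau(P_{xa}P_{yb})$, where $\tau$ is the normalized trace. From a Turing machine one can compute a synchronous game that has a perfect such strategy if the machine halts. Otherwise every such strategy wins with probability at most $1/2$.

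The next lemma adapts the game graph reduction of [15, 16].

**Lemma IV.1 (Hardness of packing).** *From a Turing machine one can compute a graph $G$, an integer $q$ and a rational $\xi_0>0$ such that $\alpha(G)=q$ if the machine halts and $\alpha(G)\le q-\xi_0$ otherwise.*

*Proof.* Let $q$ be the number of questions. Say that $(x,a)$ and $(y,b)$ conflict if, in either order, the questions have positive probability and the answers are rejected. The vertices are the pairs that do not conflict with themselves. Join distinct vertices that conflict or have the same question. Then $q$ minus the objective in (2) equals
$$\sum_x\tau\Big[\Big(\sum_aP_{xa}-1\Big)^2\Big]+\sum_{(x,a)\sim(y,b),\ x\ne y}\tau(P_{xa}P_{yb}).\tag{7}$$
This is nonnegative. It vanishes for a perfect strategy, which can be made real by doubling the dimension.

Conversely, suppose (7) is at most $\zeta<1$. By [16, Theorem C], any $r$ projections whose sum is within $\varepsilon$ of the identity in normalized Hilbert-Schmidt norm are each within $O(r\sqrt\varepsilon)$ of the elements of a projective measurement. Applying this to each question gives a strategy that loses with probability $O(\zeta^{1/4})$. This is below $1/2$ once $\zeta$ is below a computable threshold. ∎

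We next express $\alpha(G)$ through a single subspace. Let $1/\kappa$ be a sufficiently large integer, with threshold computable from $d$, and put $\nu=\kappa^2$. Define
$$\Gamma=\operatorname{diag}(1+i\kappa/d)_{i=1}^d,\qquad S=\Gamma^2,\qquad \Delta=\operatorname{diag}(\deg i-1)_{i=1}^d .$$
Then $1\le S\le1+3\kappa$, and the eigenvalues of $S$ are at least $2\kappa/d$ apart. Let $B$ be an antisymmetric matrix with entries $\pm1$ on the edges of $G$ and zero elsewhere. Choose a rational matrix $\Lambda$ such that $L=\Lambda^{\mathsf T}\Lambda$ satisfies
$$\big\|L-\big(S-\nu[S,B]+\nu^2\Delta\big)\big\|\le\kappa\nu^2 .$$
This is possible because the matrix in parentheses is symmetric and positive definite.

For a projection $P$ on $\mathbb R^d\otimes\mathbb R^n$, let $\Pi$ be the projection onto $\Gamma^{-1}\operatorname{ran}P$. Thus $P\Gamma\Pi=\Gamma\Pi$. Put
$$\Psi(P)=\operatorname{Tr}(S\Pi)-\operatorname{Tr}(LP).$$

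**Lemma IV.2 (One subspace suffices).** $\ \sup_{n,P}\Psi(P)/n=\nu^2\big(\alpha(G)+O(\kappa)\big)$.

*Proof.* Write $S'=P^\perp SP$ and $B'=P^\perp BP$. The range of $\Pi^\perp$ is $\Gamma\operatorname{ran}P^\perp$, so
$$\operatorname{Tr}(S\Pi)=\|\Pi\Gamma P\|_2^2=\min_{Z=P^\perp ZP}\|\Gamma(P+Z)\|_2^2 .$$
The quantity being minimized is $\operatorname{Tr}(SP)+2\langle S',Z\rangle+\|\Gamma Z\|_2^2$. Its minimum is therefore $\operatorname{Tr}(SP)-w\|S'\|_2^2$ for some $w\in[(1+3\kappa)^{-1},1]$. Antisymmetry gives $\operatorname{Tr}(P[S,B])=2\langle S',B'\rangle$. Hence
$$\Psi(P)=-w\|S'\|_2^2+2\nu\langle S',B'\rangle-\nu^2\operatorname{Tr}(\Delta P)+O(\kappa\nu^2n).\tag{8}$$

Put $h(P)=\|B'\|_2^2-\operatorname{Tr}(\Delta P)$. This function is $O(\sqrt n)$-Lipschitz in $\|\cdot\|_2$. For a block-diagonal projection $P^0=\bigoplus_iP_i$,
$$h(P^0)=\sum_{i\sim j}\operatorname{Tr}\big[(1-P_i)P_j\big]-\operatorname{Tr}(\Delta P^0)=\sum_i\operatorname{Tr}P_i-\sum_{i\sim j}\operatorname{Tr}(P_iP_j).$$

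For the upper bound we may assume $\Psi(P)\ge0$. Then (8) forces $\|S'\|_2=O(\nu\sqrt n)$. Since $\|[S,P]\|_2^2=2\|S'\|_2^2$, the off-diagonal blocks of $P$ have Hilbert-Schmidt norm $O(\kappa\sqrt n)$. Round the eigenvalues of the block-diagonal part of $P$ to $0$ or $1$. The result $P^0$ is a nearest projection to that part, so $\|P-P^0\|_2=O(\kappa\sqrt n)$. Completing the square in (8) now gives
$$\Psi(P)\le\nu^2\big(h(P)+O(\kappa n)\big)\le n\nu^2\big(\alpha(G)+O(\kappa)\big).$$

For the lower bound, start from any block-diagonal $P^0$. The norm of $\nu B$ is $O(\kappa)$ times the eigenvalue spacing of $S$. Thus $S-\nu B$ has simple real eigenvalues and an eigenvector matrix $E$ with $\|E-1\|=O(\kappa)$. Let $P$ project onto $E\operatorname{ran}P^0$. Then $\|P-P^0\|=O(\kappa)$. The range of $P$ is invariant under $S-\nu B$, which means that $S'=\nu B'$. Equation (8) gives $\Psi(P)\ge\nu^2(h(P^0)-O(\kappa n))$. ∎

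## V. Weak Correlations and Resampling

We now choose the random variables in (3). Their correlations will be weak, so that information is nearly quadratic, as in [18]. Set
$$\epsilon=\kappa^5=\kappa\nu^2,\quad s=\epsilon^2,\quad\eta=\epsilon^{12},\quad\delta=\epsilon^{26},\quad k=\delta^{-8},\quad c=\epsilon^{221},\quad\lambda=\eta c^2/s^2 .$$
Note that $ck=\sqrt\delta=\epsilon\eta$.

Let $\mu$ be the distribution on $\mathbb Q^d$ with independent coordinates, each equal to $k^{-1/2}$ times a sum of $k$ independent uniform signs. It has mean zero and identity covariance. Under $\mu^{\otimes n}$, every linear form of unit norm has fourth moment at most 3. Let $\bar x$ be $x$ with every coordinate of modulus above $1/\epsilon$ replaced by zero. The fourth moment bound gives $\mathbb E_\mu|x-\bar x|^2=O(\epsilon^2)$.

Draw $Y$ from $\mu$. Given $Y$, draw $X$ and $X'$ independently from the first kernel below. Given $X$, draw $T\in\{\pm1\}^d$ from the second:
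$$\Pr(x\mid y)=\mu(x)\big(1+c\langle x,\Gamma y\rangle\big),\qquad\Pr(t\mid x)=2^{-d}\big(1+s\langle t,\Lambda\bar x\rangle\big).\tag{9}$$
The two perturbations are uniformly $O(ck)$ and $O(\epsilon)$, so these are rational probability distributions. The variables $X,X'$ have law $\mu$, and $T$ is uniform.

From now on $X,X',Y,T$ denote blocks of $n$ letters, viewed as vectors in $\mathbb R^d\otimes\mathbb R^n$, and $X_j$ is the $j$th letter. We have $\mathbb E[X|Y]=c\Gamma Y$ and $\mathbb E[T|X]=s\Lambda\bar X$. Bounding relative entropy by the $\chi^2$ divergence, letter by letter, gives
$$I(X;Y)=O(c^2n),\qquad I(X;X')=O(c^4n),\qquad I(X;T)=O(s^2n).\tag{10}$$

**Lemma V.1 (Linear parts).** *Let $a-X-Y-b$ be a Markov chain, where $a,b$ are centered random vectors with covariance matrices at most $1$. Then*
$$\big\|\mathbb E[ab^{\mathsf T}]-c\,\mathbb E[aX^{\mathsf T}]\,\Gamma\,\mathbb E[Yb^{\mathsf T}]\big\|\le4c^2 .$$

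*Proof.* Expand the density $\prod_j(1+c\langle x_j,\Gamma y_j\rangle)$. The monomials in $x$ that occur are orthonormal, as are those in $y$. Degree zero contributes nothing, and degree one gives the displayed product. All other coefficients are at most $4c^2$. The Cauchy-Schwarz and Bessel inequalities bound the remainder between any two unit vectors. ∎

To attach a matrix to a quantum encoding, we measure it. Let $W$ be in state $\sigma_z$ when $Z=z$. Put $\sigma_f=\mathbb E[f(Z)\sigma_Z]$ and $\sigma=\sigma_1$. On the support of $\sigma$, define
$$\mathcal D_\sigma(N)=\int_0^\infty(\sigma+u)^{-1}N(\sigma+u)^{-1}\,du .$$

**Definition (Resample).** The positive operators $\mathcal D_\sigma(\Pr(z)\sigma_z)$ sum to the identity. The outcome $\hat Z$ of this measurement is the *resample of $Z$ from $W$*.

The form $\mathbb E[f(Z)g(\hat Z)]=\operatorname{Tr}[\sigma_f\mathcal D_\sigma(\sigma_g)]$ is symmetric and positive semidefinite. In particular, $\hat Z$ has the law of $Z$. By linearity, a function of $\hat Z$ is the resample of that function of $Z$. If $Z$ is a centered vector with identity covariance, then
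$$K(Z|W):=\mathbb E[\hat ZZ^{\mathsf T}]$$
is symmetric and satisfies $0\le K(Z|W)\le1$. For classical $W$, it is the covariance of $\mathbb E[Z|W]$.

The next lemma is a special case of the recovery inequality of Sutter, Berta and Tomamichel [19]. We include the short proof.

**Lemma V.2 (Recovery).** *For any joint state of classical $Z,Z'$ and quantum $W$,*
$$D\big(\Pr\nolimits_{ZZ'}\,\big\|\,\Pr\nolimits_{\hat ZZ'}\big)\le I(Z;Z'|W).$$

*Proof.* Let $\rho_{zz'}$ be the subnormalized states of $W$, with partial sums $\rho_z$ and $\rho_{z'}$. By approximation we may take them invertible on the support of $\sigma$. Monotonicity of relative entropy gives
$$I(Z;Z'|W)\ge\sum_{z,z'}\Pr(z,z')\log\frac{\Pr(z,z')}{\operatorname{Tr}\exp(\log\rho_z-\log\sigma+\log\rho_{z'})}.$$
Lieb's triple matrix inequality [20] bounds the denominator by $\operatorname{Tr}[\rho_{z'}\mathcal D_\sigma(\rho_z)]=\Pr(\hat Z=z,Z'=z')$. ∎

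**Lemma V.3 (Weak channels).** *Let $W$ be an encoding of $Z$. Generate $Z'$ from $Z$ by the kernel $q(z')(1+\langle z',f(z)\rangle)$, where $q$ is centered with identity covariance. If $\mathbb Ef(Z)=0$ and $|\langle z',f(z)\rangle|\le\zeta<1$ always, then*
$$I(W;Z')\le\frac{\mathbb E\langle f(Z),f(\hat Z)\rangle}{2(1-\zeta)} .$$

*Proof.* The law of $Z'$ is $q$. Given $Z'=z'$, the state of $W$ is $\sigma+N$, where $N=\sigma_{\langle z',f\rangle}\ge-\zeta\sigma$. Taylor's formula gives
$$D(\sigma+N\|\sigma)=\int_0^1(1-t)\operatorname{Tr}[N\mathcal D_{\sigma+tN}(N)]\,dt\le\frac{\operatorname{Tr}[N\mathcal D_\sigma(N)]}{2(1-\zeta)}.$$
Here we used $\sigma+tN\ge(1-\zeta)\sigma$ and the fact that $\operatorname{Tr}(NENE)$ is increasing in $E\ge0$. Now average over $z'$. ∎

## VI. Proof of the Achievable Rates

**Proposition VI.1.** *For every $n$ and every projection $P$ on $\mathbb R^d\otimes\mathbb R^n$, there are functions $U$ of $X$ and $V$ of $Y$ with*
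$$F(U,V)\ge\tfrac12\eta c^2\big(\Psi(P)-O(\epsilon n)\big).$$

*Proof.* Let $U$ consist of the coordinates of $PX$ in an orthonormal basis of $\operatorname{ran}P$, each rounded to the nearest multiple of $\delta$. Define $V$ from $\Pi Y$ in the same way.

**Step 1: What the rounding reveals.** We claim that if a classical variable $Z$ is generated from $X$ and $I(X;Z)\le\zeta n$, then
$$\|K(X|UZ)-P\|_2^2=O\big((\delta+\zeta)n\big).\tag{11}$$
The same argument will apply to $Y,V,\Pi$.

Write $K=K(X|UZ)$. Since $K^2\le K$, the left side is at most $\operatorname{Tr}[P(1-K)]+\operatorname{Tr}[P^\perp K]$. The first term is the least mean square error in estimating $PX$ from $UZ$, which is at most $\delta^2dn$.

For the second term, couple $X$ coordinate by coordinate with a standard Gaussian vector $X^\circ$. Tusnády's lemma [21] gives a coupling in which each pair of coordinates satisfies $|x-x^\circ|\le(2+(x^\circ)^2/4)/\sqrt k$. The differences are independent and centered. Thus $X-X^\circ$ has variance $O(\delta^8)$ in every direction.

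Let $U^\circ$ be the rounding of $PX^\circ$. A coordinate of $U$ can differ from that of $U^\circ$ in two ways. Either the Gaussian coordinate lies within $\delta^3$ of a rounding boundary, or the two unrounded coordinates differ by more than $\delta^3$. Both events have probability $O(\delta^2)$. Each coordinate of $(U-U^\circ)/\delta$ is therefore an integer with mean modulus $O(\delta^2)$, and so has entropy $O(\delta)$.

Since $P^\perp X^\circ$ is independent of $U^\circ$,
$$I(P^\perp X^\circ;UZ)\le H(U|U^\circ)+I(X;Z)=O\big((\delta+\zeta)n\big).$$
A distribution with mean $v$ has relative entropy at least $|v|^2/2$ from the standard Gaussian. Hence
$$\operatorname{Tr}[P^\perp K]=\mathbb E\big|\mathbb E[P^\perp X|UZ]\big|^2\le4I(P^\perp X^\circ;UZ)+2\,\mathbb E|X-X^\circ|^2,$$
which proves (11).

**Step 2: The positive term.** Put $a=\mathbb E[PX|U]$ and $b=\mathbb E[\Pi Y|V]$. The variational formula for relative entropy gives
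$$I(U;V)\ge c\,\mathbb E\langle a,\Gamma b\rangle-\log\mathbb E_0\,e^{c\langle a,\Gamma b\rangle},$$
where $X$ and $Y$ are independent under $\mathbb E_0$. By Lemma V.1 and (11),
$$\mathbb E\langle a,\Gamma b\rangle=c\operatorname{Tr}(\Gamma P\Gamma\Pi)+O(c\sqrt\delta\,n)=c\big(\operatorname{Tr}(S\Pi)+O(\epsilon\eta n)\big).$$
Jensen's inequality bounds the exponential moment by $\mathbb E_0e^{c\langle X,\Gamma\Pi Y\rangle}$. Because $\cosh t\le e^{t^2/2}$, replacing first $X$ and then $Y$ by Gaussian vectors can only increase this. The Gaussian value is $\det(1-c^2\Pi S\Pi)^{-1/2}$. Therefore
$$I(U;V)\ge\tfrac12c^2\big(\operatorname{Tr}(S\Pi)-O(\epsilon\eta n)\big).\tag{12}$$

**Step 3: The negative terms.** Let $X''$ be a third conditionally independent copy of $X$ given $Y$. The letters of $X$ are independent, and replacing $X_{<j}$ by $X''_{<j}$ does not change its joint law with $(Y,X',X_j)$. The chain rule thus gives
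$$I(V;XX')\le2I(VX';X)\le2\sum_jI(VX'X'';X_j).$$
Apply Lemma V.3 with $f(Y)=c\Gamma Y_j$, and then (11) with $\zeta=O(c^2)$. We obtain
$$I(V;XX')\le c^2\big(\operatorname{Tr}(S\Pi)+O(\epsilon\eta n)\big).\tag{13}$$

Similarly, $I(U;T)\le\sum_jI(UT';T_j)$, where $T'$ is a conditionally independent copy of $T$ given $X$. Apply Lemma V.3 with $f(X)=s\Lambda\bar X_j$. Removing the truncation changes the resulting bound by $O(\epsilon s^2n)$. Now use (11) with $\zeta=O(s^2)$, together with $I(V;T|U)\le I(X;Y)=O(c^2n)$. This gives
$$I(UV;T)\le\tfrac12s^2\big(\operatorname{Tr}(LP)+O(\epsilon n)\big).\tag{14}$$
Substituting (12), (13) and (14) into (5) finishes the proof. ∎

## VII. Proof of the Outer Bound

**Proposition VII.1.** *For every $n$ and all quantum encodings $U$ of $X$ and $V$ of $Y$, there is a projection $P$ on $\mathbb R^d\otimes\mathbb R^n$ with*
$$F(U,V)\le\tfrac12\eta c^2\big(\Psi(P)+O(\epsilon n)\big).$$

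*Proof.* If $F<0$, take $P=0$. Assume from now on that $F\ge0$.

**Step 1: Approximate sufficiency.** Put $V^+=VX'$. This is an encoding of $Y$, independent of $(X,U)$ given $Y$. We have
$$\begin{aligned}
I(V;XX')&=I(V;X')+I(V^+;X)-I(X;X'),\\
I(V;X')&=I(V;X)\ge I(U;V),\\
I(V^+;X)&=I(V^+;XU)\ge I(U;V)+I(V^+;X|U).
\end{aligned}$$
With (10), these give
$$F\le\eta I(U;V)-I(V^+;X|U)-\lambda I(U;T)+O(c^4n).\tag{15}$$
Since $F\ge0$ and $I(U;V)\le I(X;Y)$, it follows that
$$I(V^+;X|U)=O(\eta c^2n).\tag{16}$$

Let $\hat Y$ be the resample of $Y$ from $V^+$, and put $K_Y=K(Y|V^+)$. The chain rule argument of Section VI and Lemma V.3 give
$$I(U;V)\le I(V;X)\le\sum_jI(V^+;X_j)\le\tfrac12c^2\big(\operatorname{Tr}(SK_Y)+O(\epsilon n)\big).\tag{17}$$

**Step 2: Revealing a few letters.** We use the conditioning argument of [22, 23]. By data processing, (16) also bounds $I(\hat Y;X|U)$. Reveal $\lceil\epsilon^6n\rceil$ letters of $X$ in a uniformly random order and apply the chain rule. At some stage the expected information in the next letter is at most $I(\hat Y;X|U)/(\epsilon^6n)$. Hence there is a set $\Omega$ of at most $\epsilon^6n$ positions such that $U^+=UX_\Omega$ satisfies
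$$\sum_jI(X_j;\hat Y|U^+)=O(\epsilon^6c^2n).\tag{18}$$
Let $\hat X$ be the resample of $X$ from $U^+$, and put $K_X=K(X|U^+)$.

**Step 3: Extracting a subspace.** For distributions $q,q'$ and a function $g$, the Cauchy-Schwarz inequality and $\sum(\sqrt q-\sqrt{q'})^2\le D(q\|q')$ give
$$|\mathbb E_qg-\mathbb E_{q'}g|^2\le2\big(\mathbb E_qg^2+\mathbb E_{q'}g^2\big)D(q\|q').$$
Take the laws of $(X_j,\hat Y)$ and $(\hat X_j,\hat Y)$. Let $g$ be one coordinate of the first variable times a unit linear form in the second. The fourth moment bound gives $\mathbb Eg^2\le3$ under both laws.

By Lemma V.2, each row of $\mathbb E[(X-\hat X)\hat Y^{\mathsf T}]$ belonging to position $j$ has squared length at most $12I(X_j;\hat Y|U^+)$. By (18), this matrix has Hilbert-Schmidt norm $O(\epsilon^3c\sqrt n)$.

Now $\mathbb E[X\hat Y^{\mathsf T}]=c\Gamma K_Y$. By Lemma V.1, $\mathbb E[\hat X\hat Y^{\mathsf T}]$ is within $4c^2$ of $cK_X\Gamma K_Y$ in operator norm. Therefore
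$$\|(1-K_X)\Gamma K_Y\|_2=O(\epsilon^3\sqrt n).$$

Let $P$ be the spectral projection of $K_X$ for the interval $[1-\epsilon,1]$. Then $\|P^\perp\Gamma K_Y\|_2=O(\epsilon^2\sqrt n)$. Since $\Pi^\perp=\Pi^\perp\Gamma^{-1}P^\perp\Gamma$, the same bound holds for $\|\Pi^\perp K_Y\|_2$. Using $\Pi K_Y\Pi\le\Pi$, we conclude that
$$\operatorname{Tr}(SK_Y)\le\operatorname{Tr}(S\Pi)+O(\epsilon n).\tag{19}$$

**Step 4: The price of the subspace.** The coordinates of $T$ are independent uniform signs. Pinsker's inequality, followed by Bessel's inequality for the orthonormal coordinates of $\hat X$, gives
$$I(U^+;T)\ge I(\hat X;T)\ge\tfrac12\mathbb E\big|\mathbb E[T|\hat X]\big|^2\ge\tfrac12\big\|\mathbb E[T\hat X^{\mathsf T}]\big\|_2^2 .$$
Here $\mathbb E[T\hat X^{\mathsf T}]=s\Lambda\,\mathbb E[\bar X\hat X^{\mathsf T}]$. Bessel's inequality also shows that $\mathbb E[\bar X\hat X^{\mathsf T}]$ is within $O(\epsilon\sqrt n)$ of $K_X$ in $\|\cdot\|_2$. Moreover,
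$$\|\Lambda K_X\|_2^2=\operatorname{Tr}(LK_X^2)\ge(1-\epsilon)^2\operatorname{Tr}(LP).$$
The revealed letters contribute at most $H(X_\Omega)\le\epsilon^6nd\log(k+1)=O(\epsilon s^2n)$. Thus
$$I(U;T)\ge\tfrac12s^2\big(\operatorname{Tr}(LP)-O(\epsilon n)\big).\tag{20}$$
Substituting (17), (19) and (20) into (15) proves the proposition. ∎

*Proof of Theorem II.2.* Combine Propositions III.1, VI.1 and VII.1 with Lemma IV.2. Since $\epsilon=\kappa\nu^2$,
$$\operatorname{Cost}_{\rm FQSW}(\varphi,p)-\operatorname{Cost}(\varphi,p)=\tfrac14\eta c^2\nu^2\big(\alpha(G)+O(\kappa)\big).$$
Take $\gamma=\eta c^2\nu^2/4$, with $\kappa$ small enough that the error is at most $\xi$. ∎

*Proof of Theorem II.1.* Apply Theorem II.2 to the graph of Lemma IV.1 with $\xi=\xi_0/4$. If the machine halts, the cost is at most $\operatorname{Cost}_{\rm FQSW}-\gamma(q-\xi_0/4)$. Otherwise it exceeds this number by at least $\gamma\xi_0/2$.

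The FQSW cost is a finite rational combination of entropies of rational distributions, so it can be computed to any accuracy. We can therefore compute a rational threshold that separates the two cases with gap $\gamma\xi_0/4$. Finally, divide the prices by $p_1$ and replace $\varphi$ by a tensor power large enough to make the gap at least one. ∎

## VIII. Discussion

A linear function can be minimized over the multiparty FQSW polyhedron by sorting its coefficients. We have shown that the same task for the true rate region is uncomputable with four senders. The sources responsible are simple in form: three senders hold classical variables, and the fourth holds a coherent record of them. Since the fourth sender's price is zero, the theorem also applies to three senders and a receiver with quantum side information.

Corollary II.3 limits the search for a correction term proposed in [5]. The squashed entanglement is an infimum of computable entropic expressions over finite-dimensional extensions. Any variant defined in this way can be approximated from above, even when the extensions have unbounded dimension. No such variant gives the region for all four-sender sources.

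Three questions remain. The first is whether the region is computable for two or three senders, since our construction uses four distinct prices. The second concerns the unweighted sum of all rates, about which the proof says nothing. The third is whether uncomputability persists in some fixed dimension, as our dimensions grow with the Turing machine.
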